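# The Complexity of Equilibria with Quantitative Satisficing Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a satisficing goal cares only about which of its thresholds its discounted reward meets. Rajasekaran, Bansal and Vardi showed that, for integer discount factors, unary rewards and thresholds written as periodic expansions, the existence of a pure Nash equilibrium with prescribed payoffs is decidable in PSPACE. They conjectured that this bound is tight. We prove the conjecture for every fixed integer discount factor, using only the rewards 0 and 1. For goals given by inequalities, we also extend the upper bound to inputs written in binary. We then show that the hardness comes from the periods of the thresholds. For a fixed integer discount factor and terminating thresholds, the problem is NP-complete with bounded rewards, and complete for a subclass of nondeterministic quasi-polynomial time with unary rewards. Finally, we prove the converse of their correspondence with $\epsilon$-equilibria. Deciding whether a pure $\epsilon$-equilibrium exists is PSPACE-complete for integer discount factors, when $\epsilon$ is given in binary and action sets may depend on the state.

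## 1 Introduction

Quantitative models of multi-agent systems often evaluate an execution by the discounted sum of its rewards. An agent that maximizes this sum will abandon an agreement for an arbitrarily small gain. Rajasekaran, Bansal and Vardi [2023], henceforth RBV, proposed *satisficing* goals as an alternative, in which an agent's payoff is the number of its thresholds that are met. Their main theorem places in PSPACE the problem of deciding whether there is a pure Nash equilibrium with a given payoff vector $W$, called a $W$-NE. They left two questions open. Is the problem PSPACE-hard? Does their one-way correspondence between satisficing equilibria and $\epsilon$-equilibria have a converse?

The closest known lower bounds use exponentially large rewards. This is true of the results on two-player interval games [Hunter and Raskin, 2014] and on Markov decision processes with piecewise-constant utilities [Bertrand et al., 2026]. Tang, Zhang and Xia [2026], following Jaax and Kiefer [2020], show that it is PSPACE-complete to decide whether some sequence of given binary weights has discounted sum zero. Two agents with opposite rewards can express that question, so $W$-NE existence is PSPACE-hard for binary rewards. This does not match the theorem of RBV, which requires unary rewards.

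A natural approach to the conjecture is to let each agent store a tape cell in its comparator automaton [Bansal et al., 2021]. The difficulty is that comparators with small numbers have short memories. Apart from the record of which comparisons are already settled, their joint state is almost always determined by logarithmically many consecutive moves. We use the agents differently. A periodic threshold acts as a clock, and many short clocks can drive a finite automaton through an exponentially long computation. The automaton needs little memory because of the bottleneck theorem of Cai and Furst [1991], which builds on Barrington [1989].

The table summarizes our results on $W$-NE existence. The discount factor is a fixed integer, and the number of agents is part of the input. The class $\exists\mathrm{NSPACE}(\log^2 n)$ is defined in Section 2.

| Rewards | Thresholds | Previously | This paper |
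|---|---|---|---|
| bounded | terminating | in PSPACE | NP-complete |
| unary | terminating, or unary fractions | in PSPACE | $\exists\mathrm{NSPACE}(\log^2 n)$-complete |
| unary, or just $\{0,1\}$ | periodic expansions | in PSPACE, conjectured hard | PSPACE-complete |
| binary | binary fractions | PSPACE-hard, in EXPTIME | PSPACE-complete for $<,\le,>,\ge$ |

The main contribution is the third row, which proves the conjecture in the model and encoding of RBV (Theorem 8). Three further results accompany it. First, for goals given by inequalities, the upper bound survives binary encoding (Theorem 5). Second, the problem is not PSPACE-hard when *all* numbers are unary, unless $\mathrm{PSPACE}\subseteq\mathrm{NTIME}(n^{O(\log n)})$ (Theorem 11). Finally, Section 7 answers the question about $\epsilon$-equilibria.

## 2 Preliminaries

**Concurrent games.** A game has a finite set $V$ of states, an initial state, and a finite set of agents. At state $v$, Agent $i$ has a finite nonempty action set $A_i(v)$. An *edge* is a pair $e=(v,d)$ with $d\in D(v)=\prod_i A_i(v)$. It has a target $\tau(e)\in V$ and an integer reward $w_i(e)$ for each agent. The set $E$ of edges is listed explicitly in the input. The game is *uniform* if the action sets do not depend on $v$, as in RBV. Our upper bounds hold for all games, and the lower bounds of Sections 5 and 6 hold for uniform games.

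A *play* is an infinite path $\rho=e_0e_1\ldots$, starting at the initial state unless we say otherwise. We write $\rho_{\ge n}=e_ne_{n+1}\ldots$. A *strategy* maps each finite history of edges to an action, so all strategies are pure. A strategy profile determines one play, its *primary trace*.

Throughout, the discount factor $\gamma\ge2$ is an integer. The *cumulative reward* of Agent $i$ is
$$R_i(\rho)=\sum_{n\ge0}w_i(e_n)\gamma^{-n}.$$
Let $\mu=\max(1,\max_{i,e}|w_i(e)|)$. Then $|R_i(\rho)|\le2\mu$.

**Complexity classes.** All reductions are polynomial-time many-one reductions. A language $\mathcal L$ belongs to $\exists\mathrm{NSPACE}(s(n))$ if there are a polynomial $p$ and a nondeterministic verifier such that $z\in\mathcal L$ iff the verifier accepts $(z,y)$ for some $y\in\{0,1\}^{p(|z|)}$. The verifier has two-way read-only access to $(z,y)$ and uses $O(s(|z|))$ work space.

The certificate $y$ can contain the tableau of a polynomial-time computation, and a tableau can be checked in logarithmic space. Hence $\exists\mathrm{NSPACE}(\log n)=\mathrm{NP}$, and $\exists\mathrm{NSPACE}(\log^2n)$ is closed under reductions. Searching the verifier's configurations gives
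$$\mathrm{NP}\subseteq\exists\mathrm{NSPACE}(\log^2n)\subseteq\mathrm{PSPACE}\cap\mathrm{NTIME}(n^{O(\log n)}).$$

**Bottleneck computation.** We use the following published result.

**Theorem 1** [Cai and Furst, 1991]**.** *For every $\mathcal L\in\mathrm{PSPACE}$ there are a polynomial $p$ and a polynomial-time function assigning to each pair $(z,y)$ a map $f_{z,y}:\{1,\ldots,5\}\to\{1,\ldots,5\}$, with the following property. Start with the value $1$ and apply $f_{z,y}$ for all $y\in\{0,1\}^{p(|z|)}$ in lexicographic order. The final value is $1$ iff $z\in\mathcal L$.*

## 3 Satisficing Games and Their Encodings

The goal of Agent $i$ is a pair $\langle\bowtie_i,T_i\rangle$, where $T_i$ is a finite set of rationals and $\bowtie_i$ is one of the *order relations* $<,\le,>,\ge$. When $T_i$ is a singleton, $=$ and $\ne$ are also allowed. The *payoff* of Agent $i$ is the number of $t\in T_i$ with $R_i(\rho)\bowtie_i t$. By negating rewards and thresholds, we assume that $<$ and $\le$ do not occur.

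A profile is a *Nash equilibrium* if no agent can raise its payoff by changing only its own strategy. It is a *$W$-NE* if, in addition, its payoff vector is $W$.

We write $N$ for the input length and distinguish three encodings.

1. In the **expansion encoding**, used by RBV, rewards are unary. Each threshold is given by the prefix and the period of its base-$\gamma$ expansion.
2. In the **binary encoding**, the rewards, the discount factor, and the numerators and denominators of the thresholds are binary. The expansion encoding converts to this one in polynomial time.
3. For a rational $t$, let $q(t)$ be the largest divisor of its reduced denominator that is coprime to $\gamma$. Thus $q(t)=1$ iff $t$ has a terminating expansion. The *height* $H$ of an instance is the maximum of $\gamma$, $\mu$ and all $q(t)$. The **small encoding** is the binary encoding followed by $H$ in unary.

The small encoding covers instances in which every number is unary. For fixed $\gamma$, it also covers unary rewards with terminating thresholds of any length.

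A simple example shows what periodic thresholds can do. Take $\gamma=2$ and one state with two loops, $a$ and $b$. Loop $a$ pays 1 to the first agent only, and loop $b$ pays 1 to the second only. Give the agents the goals $\ge8/7$ and $\ge6/7$, whose digit sequences are $(100)^\omega$ and $(011)^\omega$. The only play satisfying both is $(abb)^\omega$. The thresholds count modulo 3, although the game has a single state.

## 4 Characterization of Equilibria

Like RBV, we treat the primary trace and the deviations separately and then combine them. The tools in this section are standard. We use gap values [Boker and Henzinger, 2014; Boker et al., 2015] and punishment values, as in [Gupta et al., 2014].

A *test* is a pair $c=(i,t)$ with $t\in T_i$. A play *passes* it if $R_i(\rho)\bowtie_i t$. Given $W$, we call the tests of Agent $i$ with the $W_i$ lowest thresholds *required*, and its other tests *forbidden*. A play has payoff vector $W$ iff it passes exactly the required tests.

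### 4.1 The Primary Trace

Let $\operatorname{clip}(x)$ be $x$ if $|x|\le2\mu$, and otherwise $+\infty$ or $-\infty$ according to the sign of $x$. For a test $c=(i,t)$, put
$$\delta_c(x,e)=\operatorname{clip}\big(\gamma(x-w_i(e))\big),\qquad\delta_c(\pm\infty,e)=\pm\infty.$$
The *gaps* of $c$ along a play are $x^c_0=\operatorname{clip}(t)$ and $x^c_{n+1}=\delta_c(x^c_n,e_n)$.

**Lemma 2.** *For every play $\rho$ and test $c=(i,t)$:*

*(a) for every $n$, $\rho$ passes $c$ iff $R_i(\rho_{\ge n})\bowtie_i x^c_n$;*

*(b) $R_i(\rho)>t$ iff some gap is $-\infty$, and $R_i(\rho)<t$ iff some gap is $+\infty$;*

*(c) if $x_n^c$ is finite, then $x^c_n-\gamma^nt$ is an integer.*

*Proof.* Define $y_n$ by the same recurrence without clipping. By induction, $y_n-\gamma^nt$ is an integer and
$$y_n-R_i(\rho_{\ge n})=\gamma^n\big(t-R_i(\rho)\big).$$
We have $x^c_n=y_n$ until the first time that $|y_n|>2\mu$. Since $|R_i(\rho_{\ge n})|\le2\mu$, such a time exists iff $R_i(\rho)\ne t$. At that time $y_n$ has the sign of $t-R_i(\rho)$. All three claims follow. ∎

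Let $X_c$ be the set of gaps reachable from $\operatorname{clip}(t)$ under $\delta_c$. The fractional part of $\gamma^nt$ takes $O(N)$ values in the expansion encoding. In the small encoding it takes at most $N+H$ values, because $\gamma^nt$ is a multiple of $1/q(t)$ for $n\ge N$. Each fractional part accounts for at most $4\mu+1$ finite gaps. In these two encodings, therefore, $X_c$ has polynomial size.

### 4.2 Deviations

A *$j$-variant* of an edge $e$ is an edge $e'\ne e$ from the same state that differs from $e$ only in the action of Agent $j$. Let $c=(j,t)$ be a test and $x$ a gap. The pair $(e',x)$ is *punishable for $c$* if the other agents have a joint strategy from $\tau(e')$ under which no continuation $\rho'$ satisfies $R_j(e'\rho')\bowtie_j x$. The pair $(e,x)$ is *safe for $c$* if $(e',x)$ is punishable for every $j$-variant $e'$ of $e$.

**Lemma 3.** *A play is the primary trace of a $W$-NE iff it passes exactly the required tests and $(e_n,x^c_n)$ is safe for every $n$ and every forbidden test $c$.*

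*Proof.* ($\rightarrow$) The first condition is immediate. Suppose that $c=(j,t)$ is forbidden and that $(e',x^c_n)$ is not punishable for some $j$-variant $e'$ of $e_n$. Consider the other agents' strategies after the history $e_0\ldots e_{n-1}e'$. Some continuation $\rho'$ consistent with them satisfies $R_j(e'\rho')\bowtie_j x^c_n$. Agent $j$ can produce this play on its own. By Lemma 2(a) it then passes $c$, and hence all its lower tests, so its payoff rises.

($\leftarrow$) All agents follow the play. If the first departure is a $j$-variant and Agent $j$ has a forbidden test, the others use a punishing strategy for its lowest forbidden test. Agent $j$ then passes no forbidden test and gains nothing. ∎

There are two ways to decide safety. The first is the deviation game of RBV, played on $V\times X_c$. In each step the other agents propose a decision, and Agent $j$ may replace its own component. By Lemma 2(b), failing the test is a reachability or safety condition in this game. The pair $(e',x)$ is punishable iff the others win from $(\tau(e'),\delta_c(x,e'))$. In the expansion and small encodings, this takes polynomial time for all six relations.

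The second way applies to order relations and avoids constructing $X_c$. Consider the equations
$$\operatorname{val}_j(v)=\min_{d\in D(v)}\ \max_{a\in A_j(v)}\operatorname{val}_j\big((v,d[j\leftarrow a])\big),\qquad
\operatorname{val}_j(e)=w_j(e)+\frac{\operatorname{val}_j(\tau(e))}{\gamma}.$$
They define a contraction and so have a unique solution [Shapley, 1953]. By playing minimizing decisions from $v$, the others hold Agent $j$ to at most $\operatorname{val}_j(v)$. Against any joint strategy, Agent $j$ obtains at least $\operatorname{val}_j(v)$ by maximizing replies. Hence, for $\bowtie_j\in\{>,\ge\}$, the pair $(e',x)$ is punishable iff $\operatorname{val}_j(e')\bowtie_jx$ is false.

Fixing optimal choices at every state shows that $\operatorname{val}_j(v)$ is the cumulative reward of a lasso with at most $|V|$ edges. The values therefore have polynomially many bits, even in the binary encoding. They can be guessed and checked against the equations.

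### 4.3 Existence of a $W$-NE

A *configuration* $\kappa=(v,(x^c)_c)$ consists of a state and a gap $x^c\in X_c$ for each test. The initial configuration consists of the initial state and the initial gaps. An edge $e$ from $v$ gives an *arc* from $\kappa$ to $(\tau(e),(\delta_c(x^c,e))_c)$, provided that $(e,x^c)$ is safe for every forbidden $c$.

The *status* of $\kappa$ records whether each gap is $-\infty$, finite or $+\infty$. Read these three cases as $R_i>t$, $R_i=t$ and $R_i<t$. We call $\kappa$ *good* if exactly the required tests pass under this reading.

**Lemma 4.** *A $W$-NE exists iff some good configuration is reachable from the initial configuration and lies on a cycle.*

*Proof.* Infinite gaps never change. So the status changes at most $N$ times along a path and is constant on a cycle. By Lemmas 2(b) and 3, the primary traces of $W$-NE are the labels of the infinite paths whose eventual status is good. The claim follows because the graph is finite. ∎

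**Theorem 5.** *For integer discount factors and goals with order relations, $W$-NE existence is in PSPACE in the binary encoding.*

*Proof.* Guess and verify the values $\operatorname{val}_j$. By Lemma 2(c), a finite gap has absolute value at most $2\mu$ and a denominator dividing that of its threshold. Thus configurations have polynomial size, and arcs can be checked in polynomial time. Guess the path and the cycle of Lemma 4 one arc at a time, and apply Savitch's theorem. ∎

## 5 Periodic Thresholds

We prove the lower bound in two steps. We first show that a finite automaton reading periodic signals can carry out any polynomial-space computation. We then use thresholds to force a play to report those signals correctly.

### 5.1 Clock Programs

A *clock program* consists of:

- a list of queries $(p_\ell,r_\ell)$ for $0\le\ell<K$, with $0\le r_\ell<p_\ell$ and each $p_\ell\ge2$ written in unary;
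- a deterministic finite automaton over $\{0,1\}$ with two absorbing states, $\mathsf{acc}$ and $\mathsf{rej}$.

Time is divided into *rounds* $s=0,1,\ldots$ of $K$ steps each. The automaton reads the infinite word $\alpha$ given by
$$\alpha_{sK+\ell}=1\iff s\equiv r_\ell\pmod{p_\ell}.$$

Encoding bit strings by residues goes back to Stockmeyer and Meyer [1973]. The usual encoding visits the strings in a scrambled order, whereas Theorem 1 needs lexicographic order. We obtain that order from subset sums of a rapidly decreasing sequence, a device also used by Lohrey [2011]. Our sequence is chosen so that the subset can be read from residues modulo small primes.

**Lemma 6.** *Let $\mathcal L\in\mathrm{PSPACE}$. From $z$ one can compute in polynomial time a clock program that reaches $\mathsf{acc}$ if $z\in\mathcal L$, and reaches $\mathsf{rej}$ otherwise.*

*Proof.* Build a Boolean circuit of fan-in at most two that computes the table of $f_{z,y}$ from $y$. It has a constant number of outputs. Number its gates $1,\ldots,m$, starting with the bits of $y$ in order. Call $b\in\{0,1\}^m$ *consistent* if the bit of every non-input gate is the value that the gate computes from the bits of its predecessors. Each $y$ has exactly one consistent extension, and these extensions have the same lexicographic order as the strings $y$.

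Divide the first $m(m+1)/2$ primes into consecutive blocks of sizes $1,2,\ldots,m$. These primes are bounded by a polynomial in $m$. Let $M_j$ be the product of block $j$, so that $M_1=2$, $M_2=3\cdot5$, and $M_{j+1}\ge2M_j$. Put
$$P=\prod_{j=1}^mM_j,\qquad C_j=P/M_j,\qquad s_b=\sum_{j=1}^mb_jC_j\quad(b\in\{0,1\}^m).$$
Since $C_j\ge2C_{j+1}$, we have $C_j>\sum_{l>j}C_l$ and $\sum_jC_j<2C_1=P$. Hence $b\mapsto s_b$ is strictly increasing from the lexicographic order into $[0,P)$.

The number $M_j$ divides $C_l$ for $l\ne j$ and is coprime to $C_j$. In particular, $s_b\equiv b_jC_j\pmod{M_j}$. With the Chinese remainder theorem, this gives two facts for $0\le s<P$.

- The number $s$ has the form $s_b$ iff, for every $j$, either $s\equiv0$ modulo all primes of block $j$, or $s\equiv C_j$ modulo all primes of block $j$.
- If $s=s_b$ and $p$ is the first prime of block $j$, then $b_j=0$ iff $s\equiv0\pmod p$. So one query reads $b_j$.

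The automaton keeps a register in $\{1,\ldots,5\}$, initially $1$. In every round it makes the same sequence of queries.

1. For each block $j$ and each prime $p$ in it, it asks whether $s\equiv0$ and whether $s\equiv C_j$ modulo $p$. Three flags suffice to decide whether $s$ has the form $s_b$.
2. For each non-input gate, it reads the bits of the gate and its predecessors, and checks consistency.
3. It reads and stores the output bits.
4. It reads all $m$ bits and checks whether they are all $1$.

At the end of the round, if checks 1 and 2 succeeded, it applies the map described by the output bits to the register. Then, if checks 1 and 4 succeeded, it moves to $\mathsf{acc}$ when the register holds $1$, and to $\mathsf{rej}$ otherwise.

There are polynomially many queries. Apart from its position in the round, the automaton stores a constant number of bits. It halts at the end of round $s_{1\ldots1}<P$. By then it has applied each $f_{z,y}$ exactly once, in lexicographic order. Theorem 1 completes the proof. ∎

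### 5.2 From Clock Programs to Games

We turn the program of Lemma 6 into a uniform game $G_z$. Its states are those of the automaton. Each state other than the sinks $\mathsf{acc}$ and $\mathsf{rej}$ records its position $\ell$ in the round.

One agent, the *driver*, has actions $\{0,1\}$ and chooses the next letter read by the automaton. Its reward is always 0. There is also a *monitor* $(\ell,a)$ for every $\ell<K$ and $a\in\{0,1\}$, with a single action. When the driver plays $a$ at a non-sink state of position $\ell$, monitor $(\ell,a)$ receives 1 and the other monitors receive 0. All monitors receive 1 at every step in $\mathsf{acc}$, and 0 at every step in $\mathsf{rej}$.

The threshold of monitor $i=(\ell,a)$ is
$$t_i=\sum_{n\ge0}\theta^i_n\gamma^{-n},\qquad
\theta^i_n=\begin{cases}1&\text{if }n\equiv\ell\pmod K\text{ and }\alpha_n=a,\\0&\text{otherwise.}\end{cases}$$
The sequence $\theta^i$ has period $Kp_\ell$, so it can be written down in polynomial time. Since $p_\ell\ge2$, it contains both digits infinitely often.

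Call a play *truthful* if the driver plays $\alpha_n$ at every time $n$ before a sink is reached.

**Lemma 7.** *If $z\in\mathcal L$, every truthful play has $R_i>t_i$ for all monitors $i$. Conversely, if a play has $R_i\ge t_i$ for all monitors $i$, then it is truthful and $z\in\mathcal L$.*

*Proof.* Suppose that the reward sequence of monitor $i$ first differs from $\theta^i$ at time $n$. This position contributes $\pm\gamma^{-n}$ to $R_i-t_i$. Both digits occur later in $\theta^i$, so the later positions contribute strictly less than $\sum_{l>n}\gamma^{-l}\le\gamma^{-n}$ in the opposite direction. The first difference therefore determines a strict inequality between $R_i$ and $t_i$.

As long as the driver is truthful and no sink has been reached, every monitor receives exactly the digits of its threshold. Suppose the driver first lies at time $n=sK+\ell$. Then monitor $(\ell,\alpha_n)$ receives 0 where its digit is 1, and it misses its threshold.

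A truthful play reaches $\mathsf{acc}$ if $z\in\mathcal L$, and $\mathsf{rej}$ otherwise. In $\mathsf{acc}$, every monitor's first difference is a reward 1 against a digit 0, so $R_i>t_i$. In $\mathsf{rej}$, it is a reward 0 against a digit 1, so $R_i<t_i$. ∎

**Theorem 8.** *For every fixed integer $\gamma\ge2$, $W$-NE existence is PSPACE-complete in the expansion encoding. Hardness holds for uniform games with rewards in $\{0,1\}$ in which every goal has the relation $\ge$ and one threshold, and only one agent has a choice of actions. For goals with order relations, the problem is also PSPACE-complete in the binary encoding.*

*Proof.* In $G_z$, give monitor $i$ the goal $\ge t_i$ and the driver the goal $\ge0$. Let $W$ assign payoff 1 to every agent. This is every agent's maximal payoff, so a $W$-NE exists iff some play satisfies all the goals. By Lemma 7, this holds iff $z\in\mathcal L$.

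Membership follows from Theorem 5 in the binary encoding, and from the theorem of RBV in the expansion encoding. ∎

## 6 Small Numbers

The thresholds of $G_z$ have short periods but exponentially large denominators. We now determine the complexity when the height is small. The upper bounds in this section allow all six relations.

### 6.1 Short Windows

Let $L$ be the least integer with $\gamma^L>4H^2$. Then $L=O(\log H)$ and $\gamma^L\le4H^3$.

For a status $\sigma$ and a word $u=u_0\ldots u_{L-1}\in E^L$, define a tuple $\kappa(\sigma,u)$ as follows. Its state is the source of $u_0$, and its infinite gaps are those specified by $\sigma$. For every other test $(i,t)$, its gap is the multiple of $1/q(t)$ nearest to $\sum_{l<L}w_i(u_l)\gamma^{-l}$, with ties rounded down.

**Lemma 9.** *Let $\kappa_0\kappa_1\ldots$ be an infinite path from the initial configuration, with labels $e_0e_1\ldots$ and statuses $\sigma_0\sigma_1\ldots$. For all but at most $N(L+1)$ indices $n$,*
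$$\kappa_n=\kappa(\sigma_n,e_n\ldots e_{n+L-1}).$$

*Proof.* The status changes at most $N$ times. So all but at most $N+NL$ indices satisfy both $n\ge N$ and $\sigma_n=\sigma_{n+L}$. Fix such an $n$ and a test $c=(i,t)$ with $x_n^c$ finite. Its gap stays finite up to time $n+L$, and therefore
$$\Big|x^c_n-\sum_{l<L}w_i(e_{n+l})\gamma^{-l}\Big|=\gamma^{-L}|x^c_{n+L}|\le\frac{2H}{\gamma^L}<\frac1{2q(t)}.$$
Since $n\ge N$, Lemma 2(c) shows that $x^c_n$ is a multiple of $1/q(t)$. It is thus the unique nearest multiple. ∎

The same window of $L$ edges determines the gaps of all tests at once. This is what removes the dependence on the number of agents.

**Theorem 10.** *In the small encoding, $W$-NE existence has certificates of polynomial length that can be verified in nondeterministic space $O(\log H\cdot\log N)$.*

*Proof.* The certificate has three parts:

1. the sets $X_c$, the maps $\delta_c$ and the tables of safe pairs, with the tableau of the polynomial-time computation that produces them (Section 4.2);
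2. a list of at most $N+1$ statuses;
3. a list of at most $N(L+1)$ configurations.

A *name* is either a pointer to a listed configuration, or a pointer to a listed status $\sigma$ together with a word $u\in E^L$. A name of the second kind denotes $\kappa(\sigma,u)$, and is rejected if one of its gaps lies outside the corresponding $X_c$. A name occupies $O(L\log N)$ bits. Any single component of the named configuration can be found within the same space, by table lookup and arithmetic on $O(\log H)$-bit integers.

The verifier first checks the tableau. It then guesses, one name at a time, a path from the initial configuration to a good configuration, followed by a nonempty path back to that configuration. It checks each arc by guessing its edge and going through the tests one by one. It stores a constant number of names.

If the verifier accepts, it has checked actual arcs, so a $W$-NE exists by Lemma 4. Conversely, suppose a $W$-NE exists, and unroll the lasso of Lemma 4 into an infinite path. List its statuses and its configurations at the exceptional indices of Lemma 9. Every configuration of the lasso now has a name, so the verifier can accept. ∎

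### 6.2 Matching Lower Bounds

To match this bound, we store the certificate in the statuses of the agents and the work tape in their gaps. The tape is kept as a queue inside a discounted sum, an encoding also used by Tang et al. [2026]. We divide it among logarithmically many agents to keep the rewards polynomial.

**Theorem 11.** *In the small encoding, $W$-NE existence is $\exists\mathrm{NSPACE}(\log^2n)$-complete. For every constant $H_0\ge2$, its restriction to height at most $H_0$ is NP-complete. Both lower bounds hold with all thresholds equal to 0 and any fixed integer $\gamma\ge2$ (at most $H_0$ in the second case). The second needs only the rewards $-1,0,1$.*

*Proof.* Membership follows from Theorem 10, since $H\le N$.

For hardness, take a verifier $M$ using space $O(\log^2|z|)$ and certificates of length $r$. We may assume that its work tape is binary, starts with all zeros, and is reset to all zeros before acceptance. Divide the tape into $\lambda=\lceil\log_2(|z|+2)\rceil$ blocks of $h=O(\log|z|)$ bits.

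*The game.* Again only a driver has a choice of actions. In the first $r$ steps, it chooses a literal for each certificate bit in turn. The state does not record these choices. From then on, the state records the control state of $M$, its head positions, and a current block. The current block advances cyclically at each step.

At each time $n\ge r$, the driver names words $\mathit{rd}_n,\mathit{wr}_n\in\{0,1\}^h$, the claimed old and new contents of the current block. If the work head is outside this block, the two words must be equal. Otherwise, the driver also names a transition of $M$ that applies to $\mathit{rd}_n$ and produces $\mathit{wr}_n$. A transition that reads $z$ must agree with $z$. A transition that reads a certificate bit *uses* the corresponding literal.

Acceptance leads to a sink $\mathsf{acc}$, and every action violating these rules leads to a sink $\mathsf{rej}$. The game is uniform and has polynomial size. We set $\mathit{rd}_n=\mathit{wr}_n=0^h$ for all $n<r$, including negative $n$, on violating steps, and in the sinks.

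*The goals.* There are three kinds, and $W$ requires all of them.

- The driver receives 1 in $\mathsf{acc}$ and 0 elsewhere, and has the goal $>0$.
- Each literal has an agent with the goal $\ge0$. It receives $+1$ when the literal is chosen, $-1$ whenever the literal is used, and 0 otherwise.
- Each position $g\le h$ has two agents with the goal $\ge0$. Their rewards are $\pm(\mathit{wr}_n[g]-\gamma^\lambda\mathit{rd}_n[g])$.

The height is at most $\gamma^\lambda$, which is polynomial in $|z|$. As before, a $W$-NE exists iff some play satisfies every goal.

*Correctness.* The driver is satisfied iff the play reaches $\mathsf{acc}$, so consider such a play. The agent of a chosen literal is always satisfied, because its cumulative reward is at least $\gamma^{-(r-1)}-\sum_{n\ge r}\gamma^{-n}\ge0$. The agent of an unchosen literal is satisfied iff that literal is never used. The two agents of position $g$ are both satisfied iff
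$$\sum_{n\ge0}\mathit{rd}_n[g]\,\gamma^{-n}=\sum_{n\ge0}\mathit{wr}_{n-\lambda}[g]\,\gamma^{-n}.$$
Both sides are finite base-$\gamma$ expansions. So these equalities hold for all $g$ iff $\mathit{rd}_n=\mathit{wr}_{n-\lambda}$ for all $n$.

Thus, in a play satisfying all goals, each block is read as it was last written, and each certificate bit is read as it was chosen. Such a play describes an accepting computation of $M$. Conversely, an accepting computation gives a play satisfying all goals. The equation $\mathit{rd}_n=\mathit{wr}_{n-\lambda}$ continues to hold in the sink because $M$ resets its tape.

For NP-hardness, start with a logarithmic-space verifier, keep its whole work tape in the state, and omit the third kind of agent. ∎

## 7 Relationship to $\epsilon$-Equilibria

Let $\epsilon>0$ be rational. Following RBV, a profile is an *$\epsilon$-equilibrium* if no agent can raise its cumulative reward by $\epsilon$ or more through a unilateral deviation. Call a tuple of goals an *$\epsilon$-grid* if, for every agent:

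- the relation is $\ge$;
- consecutive thresholds differ by at most $\epsilon$;
- all its possible cumulative rewards lie between its least and greatest thresholds.

RBV show that every Nash equilibrium for an $\epsilon$-grid is an $\epsilon$-equilibrium. The converse follows by shifting the grid.

**Theorem 12.** *A profile is an $\epsilon$-equilibrium iff it is a Nash equilibrium for some $\epsilon$-grid.*

*Proof.* ($\leftarrow$) This is Theorem 7 of RBV.

($\rightarrow$) Let $r_i$ be the cumulative reward of Agent $i$ on the primary trace. The plays consistent with the other agents' strategies form a compact set, and $R_i$ is continuous. So $R_i$ attains a maximum $b_i$ on this set, and $b_i<r_i+\epsilon$. Choose a rational $a_i\in(b_i-\epsilon,r_i]$. Let $T_i$ be a finite run of consecutive elements of $a_i+\epsilon\mathbb Z$ that spans $[-2\mu,2\mu]$. Since $a_i\le r_i\le b_i<a_i+\epsilon$, no deviation meets an additional threshold. ∎

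The grid depends on the profile, so this does not yet give an algorithm. The next theorem supplies one, together with a matching lower bound. It also covers satisficing equilibria whose payoffs are not prescribed.

**Theorem 13.** *For integer discount factors and games whose action sets may depend on the state, the following problems are PSPACE-complete in the binary encoding:*

*(a) given goals with order relations, decide whether some Nash equilibrium exists;*

*(b) given $\epsilon>0$ in binary, decide whether some $\epsilon$-equilibrium exists.*

*Hardness holds for every fixed integer $\gamma\ge2$ with rewards in $\{0,1\}$. For (a) it also holds in the expansion encoding.*

*Proof. Membership.* For (a), try every $W$ using Theorem 5.

For (b), use the punishment argument of Lemma 3 with the values $\operatorname{val}_j$. It shows that $\rho$ is the primary trace of an $\epsilon$-equilibrium iff
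$$\gamma^{-n}\big(\operatorname{val}_j(e')-R_j(\rho_{\ge n})\big)<\epsilon$$
for all $n$, all $j$ and all $j$-variants $e'$ of $e_n$. Let $n_0\ge0$ be least with $4\mu\gamma^{-n_0}<\epsilon$. It is polynomial in $N$, and the conditions with $n\ge n_0$ always hold.

Guess and verify the values, and guess $e_0\ldots e_{n_0-1}$. The remaining conditions reduce to at most one inequality $R_j(\rho_{\ge n_0})>t_j$ per agent, where $t_j$ is a rational of polynomial length. Whether some continuation satisfies them all is a $W$-NE question in which every goal is required. Theorem 5 decides it.

*Hardness.* Number the monitors of $G_z$ as $0,\ldots,k-1$. Put $\epsilon=\gamma^{-k}$ and $t'_i=\gamma^{-(k+1)}t_i$. We add two new agents and an opening phase. All rewards not mentioned below are 0.

At time $i<k$, if nobody has left yet, monitor $i$ chooses whether to stay or leave. If all stay, $G_z$ starts at time $k+1$. If monitor $i$ leaves, the play waits until time $k$. The two new agents then choose one bit each, simultaneously. The first receives 1 if the bits agree, and the second receives 1 if they differ. In either case, monitor $i$ receives 1. From time $k+1$, the play follows a cycle that pays monitor $i$ the sequence $\theta^i$. Leaving therefore gives monitor $i$ exactly $t_i'+\epsilon$.

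For (a), give monitor $i$ the goal $>t_i'$, the new agents the goal $>0$, and the driver the goal $\ge0$.

Under either notion of equilibrium, no monitor leaves on the primary trace. Otherwise, the new agent that receives 0 could flip its bit and obtain $\epsilon$.

Now take a profile in which all monitors stay. The driver cannot gain, and the new agents cannot affect the play. Under either notion, leaving is unprofitable for monitor $i$ iff $R_i>t_i'$. So an equilibrium exists iff some play of $G_z$ has $R_i>t_i$ for all monitors. By Lemma 7, this holds iff $z\in\mathcal L$. ∎

State-dependent action sets matter for (a) in the expansion encoding. In a uniform game, at most $\log_2N$ agents have more than one action, and the others can be ignored when payoffs are not prescribed. For each of the $N^{O(\log N)}$ vectors $W$, only the highest required and lowest forbidden tests of each remaining agent matter. Lemma 4 then gives an algorithm with running time $N^{O(\log N)}$.

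## 8 Conclusion

For integer discount factors, the PSPACE bound of Rajasekaran, Bansal and Vardi is tight, even with rewards in $\{0,1\}$. For goals with order relations, it remains valid when all numbers are binary. The form of the thresholds has a large effect on the complexity. With a fixed discount factor and bounded rewards, $W$-NE existence is NP-complete for terminating thresholds and PSPACE-complete for periodic ones.

We have not treated non-integer discount factors, or the relations $=$ and $\ne$ in the binary encoding. It would also be useful to know whether the windows of Section 6 lead to smaller symbolic representations in practice.
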